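\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Bayesian Estimation of Subsets of Latent Variables and the Range of Its Asymptotic Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
In a hierarchical model with several hidden nodes, we can estimate some of the nodes and marginalize out the others.
Yamazaki defined the error of the Bayesian estimation of such a target and proved that it does not decrease when the target is enlarged.
The present paper determines how far this relation can be improved in two-layered binary Bayesian networks.
In the regular case, the log-determinant coefficients of the order $1/n$, regarded as functions of the target, are exactly the strictly monotone set functions.
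In the singular case, with any number of redundant nodes and any hyperparameters, every integer-valued monotone set function $f$ is realized:
the error of the target $S$ is $\frac{M-2}{4}f(S)\frac{\ln n}{n}+O(1/n)$, where $M$ is the number of observable nodes.
Thus, a set of nodes can have an error of order $\ln n/n$ while all of its proper subsets have errors $O(1/n)$.
We also prove a reverse inequality for regular models whose label probabilities are bounded below.
For $K$ hidden nodes, its optimal factor is $(2^K-1)/K$.
\newline
{\bf Keywords:}
unsupervised learning, Bayesian networks, Bayesian statistics, Fisher information, singularities
\end{abstract}

\section{Introduction}
Bayesian networks with several hidden nodes describe data that are generated by several factors at once.
In unsupervised learning, the values of these factors are estimated from the observable variables.
Often only some of the factors are of interest, so the accuracy is a function of the chosen set of nodes.

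The asymptotic accuracy depends on whether the Fisher information matrix is positive definite.
If it is, the marginal likelihood is described by its determinant \cite{CB}.
If it is not, the marginal likelihood is described by the singularities of the parameter space \cite{Watanabe}.
Upper bounds have been obtained in this way for Bayesian networks \cite{YW}, and exact forms for models with two classes \cite{RG,WW}.
Yamazaki applied both theories to the estimation of a one-dimensional latent variable \cite{Y14,Y16}.

The multidimensional case was formulated by Yamazaki in \cite{Y}.
For a set $S$ of target nodes and $n$ data points, let $D_S(n)$ be the Kullback-Leibler (KL) error of the estimated labels.
That study gave its asymptotic forms, of order $1/n$ or $\ln n/n$, and proved that
\begin{align}
S\subseteq T\quad\Longrightarrow\quad D_S(n)\le D_T(n).\label{eq:mono}
\end{align}
To our knowledge, no further inequality among the errors of different targets has been established.
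One might expect more, since the hidden nodes are independent and their number is fixed.
For example, if each node can be estimated accurately, can they be estimated accurately together?

The closest earlier result is due to Ibinson, Linden, and Winter \cite{ILW}.
They used secret sharing schemes to prove that monotonicity is the only general inequality among the KL divergences of the marginals of two distributions.
They are free to choose both distributions and the range of each variable.
Their construction does not answer our question, because here the hidden nodes are binary and independent, and the second distribution is prescribed by the Bayes method.
Moreover, the leading term of the error comes from a ratio of determinants or from a difference between two learning coefficients.

The present paper answers the question in the two-layered networks of \cite{Y}.
We obtain three results.
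\begin{enumerate}
\item In the regular case, the log-determinant coefficient can be any strictly monotone function of $S$, and nothing else (Theorem \ref{th:reg}).
\item The coefficient for all $K$ nodes is at most $(2^K-1)/K$ times the sum of those for the single nodes, plus a term that is bounded when the true label probabilities are bounded below. The factor is optimal (Theorem \ref{th:rev}).
\item In the singular case, the coefficient of $\ln n/n$ on the subsets of the target nodes can be $(M-2)/4$ times any integer-valued monotone function (Theorem \ref{th:sing}).
\end{enumerate}
The last result also shows that two statements of \cite{Y} on the redundant case do not hold for all the true models allowed there.

Section \ref{sec:model} describes the network, and Section \ref{sec:error} defines the errors.
Sections \ref{sec:reg} and \ref{sec:sing} treat the regular and the singular case, respectively.
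Section \ref{sec:dis} discusses the consequences, and Section \ref{sec:conc} concludes the paper.

\section{Bayesian Estimation in Two-Layered Networks}
\label{sec:model}
This section fixes the model and the notation.
We write $[K]=\{1,\dots,K\}$.
For $b\in[0,1]^M$ and $x\in\{0,1\}^M$, let
\begin{align*}
P_b(x)=\prod_{m=1}^M b_m^{x_m}(1-b_m)^{1-x_m}.
\end{align*}
We regard $P_b$ as a vector indexed by $x$.
Its derivative in $b_m$ is $\partial_mP_b$, and its marginal on $J\subseteq[M]$ is $P_b(x_J)$.
Taking moments is a linear isomorphism that sends $P_b$ to the polynomial $\prod_m(1+b_mz_m)$.
We often use this form to check linear independence.

The learning model has $K$ hidden nodes:
\begin{align*}
p(x,y|w)=\pi_y(a)P_{b_y}(x),\qquad \pi_y(a)=\prod_{k=1}^Ka_k^{y_k}(1-a_k)^{1-y_k}.
\end{align*}
We refer to $y\in\{0,1\}^K$ as a state.
The parameter $w=(a,b)\in[0,1]^{K+2^KM}$ includes a table $(b_{ym})$ with a row for each state and a column for each observable node.
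Under the prior $\varphi$, all coordinates are independent, $a_k\sim\mathrm{Beta}(\eta_1,\eta_1)$, and $b_{ym}\sim\mathrm{Beta}(\eta_2,\eta_2)$.
The hyperparameters $\eta_1,\eta_2>0$ are arbitrary.

The true model $q(x,y)$ is a network of the same form with $K^*\le K$ hidden nodes.
All coordinates of its parameter $w^*=(a^*,b^*)$ lie in $(0,1)$.
These are the settings of Section 5 of \cite{Y}.
Given independent samples $(X^n,Y^n)$ from $q$, of which only $X^n$ is observed, the Bayesian estimation is
\begin{align*}
p(Y^n|X^n)=\frac{\int\prod_{i=1}^np(x_i,y_i|w)\varphi(w)dw}{\int\prod_{i=1}^np(x_i|w)\varphi(w)dw}.
\end{align*}

\section{Error Functions for Subsets of the Hidden Nodes}
\label{sec:error}
In this section, we define the errors and relate them to the free energy.

\subsection{Marginal-Type Errors}
For $S\subseteq[K^*]$, let $y_S=(y_k)_{k\in S}$.
Marginalizing out all the other hidden nodes, we define
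\begin{align*}
D_S(n)=\frac1nE\bigg[\ln\frac{q(Y_S^n|X^n)}{p(Y_S^n|X^n)}\bigg].
\end{align*}
For $K=K^*$, the errors $D_{n1}$ and $D_{n2}$ of \cite{Y} are $D_{[K^*]}$ and $D_{[K_t]}$, where $K_t<K^*$.
For $K>K^*$, these two are denoted there by $D_{r2}$ and $D_{r3}$.

A \emph{profile} on $[K]$ is a real function $f$ of the subsets of $[K]$ such that $f(\emptyset)=0$.
It is \emph{monotone} if $f(S)\le f(T)$ whenever $S\subsetneq T$, and \emph{strictly monotone} if all these inequalities are strict.

\subsection{Free Energy Functions}
Let $p_S(\cdot|w)$ and $q_S$ be the distributions of $(x,y_S)$, and let
\begin{align*}
F_S(n)=E\bigg[\ln\frac{\prod_iq_S(x_i,y_{iS})}{\int\prod_ip_S(x_i,y_{iS}|w)\varphi(w)dw}\bigg].
\end{align*}
As in \cite{Y}, the definitions give
\begin{align}
nD_S(n)=F_S(n)-F_\emptyset(n).\label{eq:DF}
\end{align}
We also define
\begin{align*}
\Delta_S(w)&=\|p_S(\cdot|w)-q_S\|_1,\\
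W_S&=\{w:\Delta_S(w)=0\},\\
V_S(\epsilon)&=\int_{\Delta_S(w)\le\epsilon}\varphi(w)dw.
\end{align*}
The notation $A\asymp B$ means that $A/B$ lies between two positive constants for small $\epsilon$.

\begin{lemma}[Clarke and Barron \cite{CB}]
\label{lem:CB}
Consider a smooth family of distributions on a finite set, with a compact parameter set in $\mathbb{R}^d$.
Suppose that the true distribution is positive and is attained only at an interior point $w^*$.
Suppose also that the Fisher information matrix $I$ at $w^*$ is positive definite, and that the prior density $\varphi$ is continuous and positive at $w^*$.
Then, the free energy is
\begin{align*}
\frac d2\ln\frac{n}{2\pi e}+\ln\frac{\sqrt{\det I}}{\varphi(w^*)}+o(1).
\end{align*}
\end{lemma}

The next lemma is a form of the well-known relation between volume and free energy \cite{Watanabe}.
We include a proof because our prior may be unbounded.
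\begin{lemma}
\label{lem:vol}
If $V_S(\epsilon)\asymp\epsilon^{d}$ for some $d>0$, then $F_S(n)=\frac d2\ln n+O(1)$.
\end{lemma}
{\bf (Proof):}
Since $q_S>0$, we have $\mathrm{KL}(q_S\|p_S)=O(1/n)$ on the set $\Delta_S\le n^{-1/2}$.
Restricting the integral to this set and using Jensen's inequality, we obtain $F_S(n)\le-\ln V_S(n^{-1/2})+O(1)$.

Let $\hat q$ be the empirical distribution of $(x,y_S)$.
Pinsker's inequality and $\Delta_S^2\le2\|\hat q-p_S\|_1^2+2\|\hat q-q_S\|_1^2$ give
\begin{align*}
\sum_i\ln\frac{p_S}{q_S}(x_i,y_{iS})
=n\mathrm{KL}(\hat q\|q_S)-n\mathrm{KL}(\hat q\|p_S)
\le2n\mathrm{KL}(\hat q\|q_S)-\frac n4\Delta_S^2.
\end{align*}
The expectation of $n\mathrm{KL}(\hat q\|q_S)$ is bounded, because the KL divergence is at most the $\chi^2$ divergence.
Finally, $\int e^{-n\Delta_S^2/4}\varphi\,dw=O(n^{-d/2})$.
{\bf (End of Proof)}

\section{Errors in the Regular Case}
\label{sec:reg}
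Throughout this section, $K=K^*$.

\subsection{Asymptotic Errors}
Let $I_S$ be the Fisher information matrix of $p_S$ at $w^*$.
We say that $w^*$ is \emph{regular} if $I_\emptyset$ is positive definite.
The coefficient of $1/n$ in Theorem 6 of \cite{Y} is
\begin{align*}
c(S)=\frac12\ln\det I_SI_\emptyset^{-1}.
\end{align*}

\begin{theorem}
\label{th:reg}
\begin{enumerate}
\item[(i)] For every regular $w^*$, the profile $c$ is strictly monotone.
\item[(ii)] Let $f$ be a strictly monotone profile on $[K]$ that takes $L$ different values on the proper subsets.
Let $M\ge6K+1+L$ and $a^*\in(0,1)^K$.
Then, there is a table $b^*$ such that $(a^*,b^*)$ is regular and $c=f$.
\item[(iii)] If the numbers $\pi_y(a^*)$ are distinct, this table can be chosen so that, for all $S$,
\begin{align}
D_S(n)=\frac1n\bigg\{f(S)+\ln\frac{2^{|S|}K!}{(K-|S|)!}\bigg\}+o\bigg(\frac1n\bigg).\label{eq:regD}
\end{align}
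\end{enumerate}
\end{theorem}
Hence, a single network with $M=6K+2^K$ produces all strictly monotone profiles as its true parameter varies.
For profiles that depend only on $|S|$, $M=7K+1$ is sufficient.
In particular, for $K\ge2$, $c([K])$ can be arbitrarily large while all the other values are arbitrarily small.
The next theorem shows that this requires some label probability to be small.

\begin{theorem}
\label{th:rev}
Let $w^*$ be regular, and let $\gamma=\min_{x,y}q(y|x)$. Then,
\begin{align}
c([K])\le\frac{2^K-1}{K}\sum_{k=1}^Kc(\{k\})+4^{K-1}M\ln\frac1\gamma.\label{eq:rev}
\end{align}
For every $C<(2^K-1)/K$, there are an $M$ and a sequence of regular true parameters along which
$\gamma\to2^{-K}$ and $c([K])-C\sum_kc(\{k\})\to\infty$.
\end{theorem}

\subsection{Proof of Theorem \ref{th:reg}}
Let $E_S$ be the conditional expectation given $(x,y_S)$.
The score of $p_S$ is obtained by applying $E_S$ to the score of $p(x,y|w)$.

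{\bf (Proof of (i)):}
For $k\notin S$, we have $I_{S\cup\{k\}}\succeq I_S\succ0$.
The determinants are equal only if the score of $p_{S\cup\{k\}}$ is a function of $(x,y_S)$.
Its $a_k$-component is $(y_k-a_k^*)/\{a_k^*(1-a_k^*)\}$, which is not such a function since $q>0$.
{\bf (End of Proof)}

For (ii), we make the labels almost unnecessary for learning every parameter except one.
The remaining parameter is the probability of a rare event.
Each of the other states imitates a prescribed part of this event, and $y_S$ rules out some of these states.

{\bf (Proof of (ii)):}
We identify a state $y$ with the set $T=\{k:y_k=1\}$, and write $\Omega=[K]$ and $\pi_T=\pi_y(a^*)$.
Let $g(S)=e^{2f(S)-2f(\Omega)}$.
Choose $0=\theta_0<\theta_1<\dots<\theta_L<1$ such that each interval $(\theta_{j-1},\theta_j)$ contains exactly one of the $L$ values of $g$ on the proper subsets.
We say that $T\ne\Omega$ has level $j$ if $g(T)$ is in the $j$th interval.
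If $S\subsetneq T\subsetneq\Omega$, then $T$ has a higher level than $S$.

The table depends on a small $\epsilon>0$ and on numbers $t_T\in[1/\bar t,\bar t]$ for $T\neq\Omega$, where $\bar t$ is a large constant.
There are four kinds of observable nodes.
\begin{itemize}
\item There are $6K$ \emph{code nodes}.
The codeword of $\Omega$ is zero, and that of any other state $y$ is $(y,\bar y,y,\bar y,y,\bar y)$, where $\bar y$ is the complement of $y$.
Each code node differs from the codeword with probability $\epsilon$.
\item There is one \emph{signal node}.
It equals one with probability $\epsilon^{3K+1/2}$ in the state $\Omega$, and with probability $1/2$ in the other states.
\item There are $L$ \emph{address nodes}.
In the state $\Omega$, the $i$th of them equals one with probability $(\theta_i-\theta_{i-1})/(1-\theta_{i-1})$.
In a state $T$ of level $j$, the probability is the same for $i>j$, is $\epsilon$ for $i<j$, and is
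$2\pi_\Omega\pi_T^{-1}(\theta_j-\theta_{j-1})t_T\sqrt\epsilon$ for $i=j$.
\item All the remaining entries are $1/2$.
\end{itemize}
All limits below are for $\epsilon\to0$ and are uniform in $(t_T)$.

Rescaling the coordinates of $w$ does not change $c$.
We may therefore take the scores of $p(x,y|w)$ to be
\begin{align*}
\frac{y_k-a_k^*}{\sqrt{a_k^*(1-a_k^*)}},\qquad
\frac{1[y=T](x_m-b^*_{Tm})}{\sqrt{\pi_Tb^*_{Tm}(1-b^*_{Tm})}}.
\end{align*}
They are orthonormal in $L^2(q)$.
Thus, $I_\Omega$ is the unit matrix, and $I_\Omega-I_S$ is the Gram matrix of the residuals $s-E_Ss$ of the scores $s$.

Let $s_0$ be the score for the signal node in the state $\Omega$.
Every other score $s$ is bounded by $O(\epsilon^{-1/2})$.
The codewords are at a distance of at least three from each other, so the nearest-codeword decoder $\hat y(x)$ fails with probability $O(\epsilon^2)$.
Hence,
\begin{align*}
\|s-E_Ss\|^2\le E\big[\{s(x,y)-s(x,\hat y(x))\}^2\big]=O(\epsilon).
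\end{align*}
It follows that $\det I_S=\|E_Ss_0\|^2+o(1)$.
Let $B$ be the event that $y=\Omega$ and the signal node equals one.
Since $\|s_0-1_B/\sqrt{q(B)}\|\to0$, we obtain
\begin{align}
\det I_S=E\big[\,q(y=\Omega|x,y_S)\,\big|\,B\big]+o(1).\label{eq:detB}
\end{align}

Let $x_{\rm ad}$ be the vector of address nodes, and let $\iota$ be the position of its first one, with $\iota=L+1$ if there is none.
Given $B$, the event $\iota\le j$ has probability $\theta_j$, and all code nodes are zero with probability tending to one.
At such an $x$, a state $T$ of level $j$ satisfies
\begin{align*}
\frac{q(x,T)}{q(x,\Omega)}=(1+o(1))\frac{\pi_T}{2\pi_\Omega\sqrt\epsilon}\,\frac{q(x_{\rm ad}|T)}{q(x_{\rm ad}|\Omega)}
\longrightarrow
\begin{cases}0&(\iota<j),\\ t_T&(\iota=j),\\ \infty&(\iota>j).\end{cases}
\end{align*}
On $B$, the states that agree with $y_S$ are the sets $T\supseteq S$.
For $S\ne\Omega$ of level $j$, Eq.~(\ref{eq:detB}) therefore gives
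\begin{align*}
\det I_S\longrightarrow\theta_{j-1}+\frac{\theta_j-\theta_{j-1}}{1+t_S}.
\end{align*}
Choose $\bar t$ large and then $\epsilon$ small.
The continuous function $\det I_S-g(S)$ is then positive on the face $t_S=1/\bar t$ of the box and negative on the face $t_S=\bar t$.
By the Poincar\'e-Miranda theorem, these functions have a common zero.
At this zero, $\det I_S=g(S)$ for all $S$, including $\Omega$.
Thus, $w^*$ is regular and $c=f$.
{\bf (End of Proof)}

{\bf (Proof of (iii)):}
We use Kruskal's theorem \cite{Kruskal} in the manner of \cite{AMR}.
It implies that a sum of $R\ge2$ three-way product tensors, whose factors are linearly independent in each direction, has no other expression with at most $R$ terms.
Divide the code nodes into the three blocks $(y,\bar y)$, and add the other nodes to the third block.
On each block of code nodes, the $2^K$ states give distributions close to distinct point masses.
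They are thus linearly independent for small $\epsilon$.
Consequently, for $w\in W_\emptyset$, the pairs $(\pi_y(a),b_y)$ are a permutation of the true pairs.

The numbers $\ln(\pi_y/\min_{y'}\pi_{y'})$ are the subset sums of the numbers $|\ln\{a_k/(1-a_k)\}|$.
They determine the latter: after the subset sums of the $j$ smallest are removed, the smallest remaining element is the next one.
Hence, $a$ is obtained from $a^*$ by permuting nodes and exchanging the two values of some nodes.
Since the $\pi_y(a^*)$ are distinct, $a$ determines $b$, and the numbers $|a_k^*-1/2|$ are nonzero and distinct.

Let $\mathcal G_S$ be the group of these operations on the nodes outside $S$.
It has $2^{K-|S|}(K-|S|)!$ elements and preserves $p_S$ and $\varphi$.
On $W_S$, we have $a_k=a_k^*$ for $k\in S$, so $W_S$ is the orbit of $w^*$ under $\mathcal G_S$.
Consider the parameters whose numbers $a_k-1/2$ for $k\notin S$ have the same signs, and the same order of absolute values, as those of $w^*$.
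The closure of this set is a fundamental domain.
It contains $w^*$ in its interior and no other point of $W_S$.
Replacing the prior with $|\mathcal G_S|\varphi$ on this domain does not change $F_S$.
Lemma \ref{lem:CB} and Eq.~(\ref{eq:DF}) now give $nD_S(n)=c(S)+\ln(|\mathcal G_\emptyset|/|\mathcal G_S|)+o(1)$.
{\bf (End of Proof)}

\subsection{Proof of Theorem \ref{th:rev}}
{\bf (Proof of Eq.~(\ref{eq:rev})):}
Let $B_S$ be the $b$-block of $I_S$, and let $\Sigma_S$ be the $a$-block of $I_S^{-1}$.
Since $\det I_S=\det B_S/\det\Sigma_S$, we have $c=c^a+c^b$, where
\begin{align*}
c^a(S)=\frac12\ln\frac{\det\Sigma_\emptyset}{\det\Sigma_S}\ge0,\qquad
c^b(S)=\frac12\ln\frac{\det B_S}{\det B_\emptyset}\ge0.
\end{align*}

For $k\in S$, the $a_k$-score of $p_S$ is orthogonal to the other scores.
Thus, $(\Sigma_S)_{kk}=v_k:=a_k^*(1-a_k^*)$, and $\Sigma_{[K]}$ is diagonal.
All eigenvalues of $\Sigma_\emptyset\Sigma_{\{k\}}^{-1}$ are at least one, and the largest is at least $(\Sigma_\emptyset)_{kk}/v_k$.
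Hadamard's inequality gives
\begin{align}
c^a([K])\le\frac12\sum_k\ln\frac{(\Sigma_\emptyset)_{kk}}{v_k}\le\sum_kc^a(\{k\}).\label{eq:ca}
\end{align}

The quadratic form of $B_S$ at a vector $(\dot b_{ym})$ is
\begin{align*}
\sum_{x,s}\frac1{q_S(x,s)}\bigg\{\sum_{y:y_S=s}\pi_y(a^*)\sum_m\dot b_{ym}\partial_mP_{b_y^*}(x)\bigg\}^2.
\end{align*}
Fix $k\notin S$.
Let $U$ be the diagonal matrix with entries $(-1)^{y_k}$, and let $\Pi(A)=(A+UAU)/2$.
The operation $\Pi$ removes the cross terms between $y_k=0$ and $y_k=1$.
Since $\gamma\le q(y_k|x,y_S)\le1$,
\begin{align}
\Pi(B_S)\preceq B_{S\cup\{k\}}\preceq\gamma^{-1}\Pi(B_S).\label{eq:pinch}
\end{align}
Let $H=B_S-B_\emptyset\succeq0$ and $A=2\Pi(B_\emptyset)$.
The ratio $\det(X+H)/\det X$ is nonincreasing in the positive definite matrix $X$.
Because $A\succeq B_\emptyset$ and $A+H\succeq UB_\emptyset U$, we have
\begin{align*}
\frac{\det\Pi(B_S)}{\det\Pi(B_\emptyset)}
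=\frac{\det(A+H)}{\det A}\,\frac{\det(A+H+UHU)}{\det(A+H)}
\le\bigg(\frac{\det B_S}{\det B_\emptyset}\bigg)^2.
\end{align*}
Using Eq.~(\ref{eq:pinch}) for $S$ and for $\emptyset$, we obtain
\begin{align*}
c^b(S\cup\{k\})\le2c^b(S)+c^b(\{k\})+2^{K-1}M\ln(1/\gamma).
\end{align*}
By induction, $c^b([K])\le\sum_k2^{K-k}c^b(\{k\})+4^{K-1}M\ln(1/\gamma)$.
We average this over the cyclic orders of the nodes and add Eq.~(\ref{eq:ca}).
{\bf (End of Proof)}

{\bf (Proof of the optimality):}
Let $a_k^*=1/2$ and $M=2^{K+1}+M_1$.
Give each state $y$ two private columns, in which its entries are $1/2+\epsilon$.
All the other entries are $1/2$.
Then, $\gamma\to2^{-K}$ as $\epsilon\to0$.

Taking moments about $1/2$, we write the distribution in the state $y$ as $(1+\epsilon z_{y,1})(1+\epsilon z_{y,2})$.
Suppose that a variation $(\dot\pi,\dot b)$ does not change $p(x|w)$ to first order.
For a column $m$ that is not private to $y$, the coefficient of $z_{y,1}z_{y,2}z_m$ gives $\dot b_{ym}=0$.
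For the two private entries, the coefficients of $z_{y,1}$, $z_{y,2}$, and $z_{y,1}z_{y,2}$ give
\begin{align*}
\epsilon\dot\pi_y+\pi_y\dot b_{y,1}=\epsilon\dot\pi_y+\pi_y\dot b_{y,2}=\epsilon\dot\pi_y+\pi_y(\dot b_{y,1}+\dot b_{y,2})=0.
\end{align*}
The variation is therefore zero, and $w^*$ is regular.

For each of the last $M_1$ columns, the scores of $p_S$ are $4(x_m-1/2)q(y|x,y_S)$, where the last factor depends on $x$ only through the private columns.
Hence, $I_S$ is the direct sum of a block that does not depend on $M_1$ and of $M_1$ copies of a $2^K\times2^K$ matrix.
The determinant of the first block is a nonzero rational function of $\epsilon$, so it is $\asymp\epsilon^{r_S}$ for an integer $r_S$.
The second matrix has $2^{|S|}$ diagonal blocks.
Each is a Gram matrix of $2^{K-|S|}$ vectors $1+\epsilon(z_{y,1}+z_{y,2})+O(\epsilon^2)$, for an inner product that has a positive definite limit.
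The determinant of the second matrix is thus $\asymp\epsilon^{2(2^K-2^{|S|})}$, and
\begin{align*}
c(S)=\bigg\{M_1(2^{|S|}-1)+\frac{r_\emptyset-r_S}{2}\bigg\}\ln\frac1\epsilon+O(1).
\end{align*}
Taking $M_1$ large proves the claim.
{\bf (End of Proof)}

\section{Errors in the Singular Case}
\label{sec:sing}
In this section, the targets are the subsets of the first $K_t\ge1$ nodes.
The true model has $K^*-K_t$ nuisance nodes, and the learning model has $K-K^*\ge0$ redundant nodes.

\subsection{Asymptotic Errors}
\begin{theorem}
\label{th:sing}
Let $f$ be an integer-valued monotone profile on $[K_t]$, and let $\bar f=f([K_t])$.
Let $\eta_1,\eta_2>0$, and assume that
\begin{align*}
K\ge K^*\ge K_t,\qquad 2^{K^*-K_t}>4\bar f,\qquad M\ge20\cdot8^K+2K\eta_1.
\end{align*}
Then, there is a true model with $a_k^*=1/2$ and with distinct rows $b_y^*\in(0,1)^M$ such that, for every $S\subseteq[K_t]$,
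\begin{align*}
D_S(n)=\frac{M-2}{4}f(S)\frac{\ln n}{n}+O\bigg(\frac1n\bigg).
\end{align*}
\end{theorem}
When the hyperparameters are integers, the prior is analytic and the coefficients of $\ln n/n$ are rational \cite{Watanabe}.
By Eq.~(\ref{eq:mono}), they form a monotone profile.
In that case, the theorem describes all possible coefficients, up to a positive factor.

Taking an indicator function for $f$, we can prescribe the order of the error for every target.
\begin{corollary}
\label{cor:order}
Let $\Gamma$ be a family of nonempty subsets of $[K_t]$ that is closed under enlargement.
For $K\ge K^*=K_t+3$ and sufficiently large $M$, there is a true model such that $D_S(n)$ has the order $\ln n/n$ for $S\in\Gamma$, and $D_S(n)=O(1/n)$ for all other $S\subseteq[K_t]$.
\end{corollary}

\subsection{Model Settings}
The construction uses two elementary facts.
A correlated distribution of two bits is a mixture of two product distributions in infinitely many ways; this is one of the singularities studied in \cite{RG}.
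Also, two product distributions that differ in one coordinate add up to a multiple of a product distribution.
We arrange that a flexible pair of states can merge with any one of several other states, but with only one at a time.
As in \cite{ILW}, we build a monotone function from the indicators of families closed under enlargement.

\paragraph{Classes.}
Let $\Omega=[K_t]$.
We write a true state as $(T,i)$, where $T=\{k\in\Omega:y_k=1\}$ and $i\in[2^{K^*-K_t}]$ numbers the values of the nuisance nodes.
For $i=1,\dots,\bar f$, the $i$th \emph{class} consists of two \emph{centers} $(\Omega,i)$ and $(\Omega,\bar f+i)$, and of the \emph{leaves} $(T,i)$ with $f(T)<i$.
Every other state forms a class by itself.
Let $r\le2^{K^*}$ be the number of classes, and fix distinct numbers $\beta_1,\dots,\beta_r\in(0,1)$.

\paragraph{The table.}
There are two \emph{plane columns}, and one \emph{marker column} for each $T\subsetneq\Omega$.
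These $M_0=2^{K_t}+1$ columns form the \emph{core}.
The other columns form the \emph{bulk}, where all entries of a state in the class $\kappa$ equal $\beta_\kappa$.
Define
\begin{align*}
u(\xi)=\bigg(\frac13+\frac\xi6,\ \frac13+\frac1{6\xi}\bigg).
\end{align*}
The measure $U_*=P_{u(\xi)}+P_{u(-\xi)}$ does not depend on $\xi\in[1/2,2]$.
It is twice the distribution with means $1/3$ and covariance $1/36$.
Fix distinct numbers $\xi_T\in(1,2)$, and let $u_T=u(\xi_T)$.
With a small $\tau>0$, the core entries are as follows:
\begin{center}
\begin{tabular}{c||c|c}
state & plane columns & marker columns\\
\hline
two centers & $u(1)$ and $u(-1)$ & all $\tau$\\
leaf $(T,i)$ & $u_T$ & $1-\tau$ at $T$, and $\tau$ elsewhere\\
any other state & $(1/2,1/2)$ & all $1/2$
\end{tabular}
\end{center}

\paragraph{Cells.}
Fix $S\subseteq\Omega$.
Dividing each class according to the value of $y_S$, we obtain \emph{cells} of four types.
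A \emph{single} cell is a class with one state.
A \emph{leaf} cell contains only leaves.
A \emph{bare} cell consists of the two centers.
A \emph{mixed} cell consists of the two centers and at least one leaf.

A leaf $(T,i)$ is in the cell of its centers if and only if $T\supseteq S$.
Since $f$ is monotone, such a leaf exists if and only if $f(S)<i$.
Hence, there are $f(S)$ bare cells and $\ell=\bar f-f(S)$ mixed cells.
Let $\rho(\mathcal C)=|\mathcal C|-1$ for a mixed cell $\mathcal C$, and $\rho(\mathcal C)=|\mathcal C|$ otherwise.
Then,
\begin{align*}
R_0:=\sum_{\mathcal C}\rho(\mathcal C)=2^{K^*}-\ell.
\end{align*}
The assumption on $K^*$ also gives
\begin{align}
\#\{\text{single cells}\}-\ell\ge2^{K^*}-\bar f(2^{K_t}+2)>2^{K^*-1}.\label{eq:half}
\end{align}

\paragraph{Representations.}
Let $G_{\mathcal C}$ be the sum of the distributions of the core over the states in $\mathcal C$.
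A \emph{representation} is an expression $G_{\mathcal C}=\sum_jt_jP_{v_j}$ with weights $t_j>0$ and distinct points $v_j\in[0,1]^{M_0}$.
Its \emph{rank} is the dimension of the span of the $P_{v_j}$.
We refer to the following representations, which have $\rho(\mathcal C)$ terms, as \emph{standard}.
\begin{itemize}
\item For a single cell or a leaf cell, take the true rows.
\item For a bare cell, take the plane parts $u(\xi)$ and $u(-\xi)$ for any $\xi\in[1/2,2]$, with all markers $\tau$.
\item For a mixed cell, choose one leaf $T$ and represent the centers with $\xi=\xi_T$.
Then, merge the center at $u_T$ with the leaf $T$.
The result is a point of weight two whose marker $T$ equals $1/2$.
The other leaves are unchanged.
\end{itemize}
All the other weights are one.
All entries are in $(0,1)$, except for at most one plane entry in a bare cell.

\subsection{Proof of Theorem \ref{th:sing}}
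The theorem follows from the next lemma.
\begin{lemma}
\label{lem:main}
For sufficiently small $\tau>0$ and every $S\subseteq\Omega$, we have $V_S(\epsilon)\asymp\epsilon^{d_S}$, where
\begin{align*}
d_S=K^*+(K-K^*)\eta_1+\frac M2(2^{K^*}+R_0)-f(S).
\end{align*}
\end{lemma}
The main task is to show that no other part of the parameter space has a larger volume than the neighborhood of the standard representations.
We prepare three lemmas.

\begin{lemma}
\label{lem:cell}
For sufficiently small $\tau>0$, every cell has the following properties, where $\rho=\rho(\mathcal C)$.
\begin{enumerate}
\item[(a)] Every representation has rank at least $\rho$.
\item[(b)] Every representation of rank $\rho$ with integer weights is standard.
\item[(c)] In a standard representation, the vectors $P_{v_1},\dots,P_{v_\rho},\partial_1P_{v_j},\dots,\partial_{M_0}P_{v_j}$ are linearly independent for each $j$.
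\item[(d)] In a standard representation, the $\rho M_0$ vectors $\partial_mP_{v_j}$ are linearly independent.
For a bare cell, this holds after any one of the four derivatives in the plane columns is removed.
\end{enumerate}
\end{lemma}
{\bf (Proof):}
The claims are immediate for a single cell.
For plane points $u,u'$, write $U=P_u$ and $U'=P_{u'}$.
The covariance of $\lambda U+(1-\lambda)U'$ is
\begin{align}
\lambda(1-\lambda)(u_1-u_1')(u_2-u_2').\label{eq:cov}
\end{align}
Suppose that $u$ and $u'$ differ in both coordinates.
The polynomial form then shows that
\begin{align}
U,\ \partial_1U,\ \partial_2U,\ U'\ \text{are linearly independent},\label{eq:plane}
\end{align}
and that so are any three of $\partial_1U,\partial_2U,\partial_1U',\partial_2U'$.

\emph{Bare cells.}
Since the covariance of $U_*/2$ is not zero, the plane parts of a representation span at least two dimensions. This proves (a).
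If the rank is two, Eq.~(\ref{eq:cov}) shows that there are exactly two plane parts and that they differ in both coordinates.
Marginalization to the plane is injective on the span, so there are exactly two terms.
Their plane parts are independent, which forces all their markers to be $\tau$.
Integer weights must both be one, and then the means and the covariance give $u(\pm\xi)$.
Claims (c) and (d) follow from the independence relations above.

\emph{Cells with leaves, for $\tau=0$.}
Let $\mathcal L$ be the set of the $T$ that occur as leaves, and consider a representation with at most $\rho$ terms.
Under $G_{\mathcal C}$, two marker nodes never equal one together.
Hence, each term has at most one nonzero marker, which belongs to $\mathcal L$; we say that the term carries it.
Every $T\in\mathcal L$ is carried by some term.
By conditioning on this marker, we see that $U_T:=P_{u_T}$ is a mixture of the plane parts of the terms that carry $T$.
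For a leaf cell, there is thus one term for each $T$.
As the markers are never all zero, the representation is the true one.

For a mixed cell, conditioning on all markers being zero shows that $U_*$ is a nonnegative combination of the plane parts.
Suppose that every term carries a marker.
Since $\rho=|\mathcal L|+1$, at most one marker is carried twice.
By Eq.~(\ref{eq:cov}), two terms that carry the same $T$ agree with $u_T$ in a common plane coordinate.
There is then a coordinate in which all plane parts exceed $1/3$, which contradicts the mean of $U_*/2$.
Therefore, there are exactly $\rho$ terms.
In the polynomial form, they are
\begin{align}
Q_T=U_T(1+s_Tz_T)\quad(T\in\mathcal L,\ s_T>0),\qquad Q_0=U_0=P_{u_0}.\label{eq:terms}
\end{align}
By the same comparison of means, both coordinates of $u_0$ are at most $1/3$.
Thus, $u_0$ differs from every $u_T$ in both coordinates.
The weights satisfy $t_Ts_T=1$ and sum to $\rho+1$.
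If they are integers, one of them is two and the others are one.
The case $t_0=2$ would give $U_*=2U_0$, which is impossible.
Hence, $t_T=2$ for one $T$ and $U_*=U_T+U_0$, so the representation is standard.

We show that the terms in Eq.~(\ref{eq:terms}) satisfy the independence relations of (c) and (d), and also
\begin{enumerate}
\item[(e)] their span contains no other $P_v$ with $v\in[0,1]^{M_0}$.
\end{enumerate}
These properties pass to subfamilies, so leaf cells are covered as well.
General variations of the terms are
\begin{align*}
\dot Q_T&=\dot U_T(1+s_Tz_T)+\alpha_{TT}U_Tz_T+\sum_{T'\ne T}\alpha_{TT'}Q_Tz_{T'},\\
\dot Q_0&=\dot U_0+\sum_{T'}\alpha_{0T'}U_0z_{T'},
\end{align*}
where $T'$ runs over all markers and $\dot U$ is a combination of $\partial_1U$ and $\partial_2U$.
Suppose that $\sum_T(\lambda_TQ_T+\dot Q_T)+\lambda_0Q_0+\dot Q_0=0$.
Since $U_T\ne U_{T'}$, the coefficient of $z_Tz_{T'}$ gives $\alpha_{TT'}=0$ for $T'\ne T$.
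For $T'\notin\mathcal L$, the coefficient of $z_{T'}$ then gives $\alpha_{0T'}=0$.
For $T\in\mathcal L$, the coefficient of $z_T$ and Eq.~(\ref{eq:plane}) give
\begin{align*}
\alpha_{0T}=0,\qquad\dot U_T=0,\qquad\alpha_{TT}=-s_T\lambda_T.
\end{align*}
What remains is $\sum_T\lambda_TU_T+\lambda_0U_0+\dot U_0=0$.
If all $\lambda$ are zero, everything vanishes, which is (d).
If only one term is varied, the remaining equation is $\lambda_TU_T+\lambda_0U_0=0$ or $\lambda_0U_0+\dot U_0=0$.
Again everything vanishes, which is (c).

For (e), let $P_v=\sum_T\lambda_TQ_T+\lambda_0Q_0$.
There is no monomial with two marker variables, so $v$ has at most one nonzero marker, and at most one $\lambda_T$ is nonzero.
If none is, then $P_v=Q_0$.
If $\lambda_T\ne0$, the coefficient of $z_T$ shows that the plane part of $v$ is $u_T$.
Setting $z_T=0$, we obtain $\lambda_0=0$ and $\lambda_T=1$.

\emph{Cells with leaves, for small $\tau$.}
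Take any sequence of representations with at most $\rho$ terms along which $\tau\to0$.
A subsequence converges to a representation for $\tau=0$.
The limit has exactly $\rho$ terms and satisfies (c), (d), and (e).
Hence, the members of the subsequence eventually have $\rho$ terms and satisfy the open conditions (c) and (d).

They also eventually satisfy (e).
Otherwise, additional points $v$ would converge, along a further subsequence, to the limit of some $v_j$.
The quotients $(P_v-P_{v_j})/\|v-v_j\|$ would then yield a nonzero derivative in the limiting span, contrary to (c).
If the weights are integers, they are eventually constant, and the limit is standard.
By (d), the map $(v_j)\mapsto\sum_jt_jP_{v_j}$ is injective near the limit.
The members then eventually coincide with the standard representations that have the same limit.

Thus, for small $\tau$, every representation with at most $\rho$ terms has exactly $\rho$ terms, satisfies (c), (d), and (e), and is standard if its weights are integers.
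By Carath\'eodory's theorem, any representation can be reduced to one that uses a linearly independent subfamily of its terms.
This proves (a).
If the original rank is $\rho$, then (e) shows that no point was removed, which proves (b).
{\bf (End of Proof)}

Let $P^\kappa$ denote the product distribution with all entries $\beta_\kappa$ on a given set of columns.
\begin{lemma}
\label{lem:bulk}
On any set of at least $2r$ columns, the vectors $P^\kappa$ and $\partial_mP^\kappa$, for all $\kappa$ and $m$, are linearly independent.
\end{lemma}
{\bf (Proof):}
Every multilinear polynomial $h(b)$ is a linear functional of $P_b$.
Given $\kappa$ and $m$, let $h=\prod_{\kappa'\ne\kappa}(b_{i_{\kappa'}}-\beta_{\kappa'})(b_{j_{\kappa'}}-\beta_{\kappa'})$, where the indices are distinct and differ from $m$.
The functional $h\cdot(b_m-\beta_\kappa)$ vanishes on all the listed vectors except $\partial_mP^\kappa$.
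Thus, no derivative appears in a linear relation.
The functional $h$ then separates $P^\kappa$ from the other $P^{\kappa'}$.
{\bf (End of Proof)}

Binary data give only multilinear moments of the columns.
The next lemma recovers the higher powers of all but a bounded number of columns.
It uses barycentric spanners \cite{AK}, which were applied to mixtures of product distributions in \cite{CM}.
The idea of simulating copies of one column by disjoint sets of other columns appears in \cite{GMRS}.
\begin{lemma}
\label{lem:power}
For every $w$, there is a set $J(w)$ of at most $4^{K+1}$ columns with the following property.
For all $m,m'\notin J(w)$ and every polynomial $h$ of degree at most $2r$,
\begin{align*}
\bigg|\sum_y\pi_y(a)h(b_{ym},b_{ym'})-\sum_y\pi_y(a^*)h(b^*_{ym},b^*_{ym'})\bigg|\le C_h\Delta_S(w),
\end{align*}
where $C_h$ does not depend on $w$.
\end{lemma}
{\bf (Proof):}
Join the $m$th columns of $b$ and $b^*$ into a vector of length $N\le2^{K+1}$.
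From these vectors, choose a basis of their span that has the largest volume.
By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$.
Remove the basis and repeat, until $2r$ disjoint bases have been chosen.
Let $J(w)$ be their union, which has at most $2rN\le4^{K+1}$ elements.
In a monomial of degree $j\le2r$, expand the $i$th factor in the $i$th basis.
We obtain at most $N^j$ products of distinct columns.
For each product, the difference between the two sums is the difference between the probabilities of an event under $p$ and $q$.
Its absolute value is at most $\Delta_S(w)$.
{\bf (End of Proof)}

{\bf (Proof of Lemma \ref{lem:main}):}
Below, $C$ denotes positive constants that do not depend on $\epsilon$.

\emph{Step 1: the lower bound.}
Take $|a_k-1/2|\le\epsilon$ for $k\le K^*$, and $a_k\le\epsilon$ for $k>K^*$.
Identify the true states with the model states whose redundant nodes are zero, and leave the other rows free.
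To the states of each cell, assign the points of a standard representation, extended by $\beta_\kappa$ in the bulk, as follows.
\begin{itemize}
\item In a bare cell, one plane entry ranges over a fixed interval and determines $\xi$.
The other $2M-1$ entries are within $\epsilon$ of their standard values.
\item For any other point of weight one, a row is within $\epsilon$ of that point.
\item For a point $v$ of weight two, one row is $v+\delta$ with $\|\delta\|\le\sqrt\epsilon$, and another row is within $\epsilon$ of $v-\delta$.
\end{itemize}
The prior probabilities are of the orders $\epsilon^{2M-1}$, $\epsilon^M$, and $\epsilon^{3M/2}$, respectively.
The last is the usual volume for a duplicated mixture component \cite{RM}.
Since $P_{v+\delta}+P_{v-\delta}=2P_v+O(\epsilon)$, we have $\Delta_S\le C\epsilon$.
The total exponent is $K^*+(K-K^*)\eta_1+2^{K^*}M-\ell M/2-f(S)=d_S$.

For the upper bound, compactness allows us to work in a small neighborhood $\mathcal N$ of an arbitrary point $w^0=(a^0,b^0)\in W_S$.

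\emph{Step 2: constraints on the columns.}
Let $J$ be a set of columns containing the core, and let $J'=J\cup J(w)$.
Suppose that $\Delta_S(w)\le\epsilon$ and $m\notin J'$.
We apply Lemma \ref{lem:power} to $\prod_\kappa(t-\beta_\kappa)^2$, a polynomial familiar from the method of moments \cite{Lindsay}, and obtain
\begin{align}
\sum_y\pi_y(a)\min_\kappa(b_{ym}-\beta_\kappa)^2\le C\epsilon.\label{eq:box}
\end{align}
The definition of $\Delta_S$ also gives, for all $s$ and $x_J$,
\begin{align}
\bigg|\sum_{y:y_S=s}\pi_y(a)P_{b_y}(x_J)\,b_{ym}-q(x_J,\,x_m=1,\,y_S=s)\bigg|\le\epsilon.\label{eq:slab}
\end{align}
We will always have $|J|\le4\cdot2^K+2$.
Then $|J'|\le7\cdot4^K$, and the assumption on $M$ implies that
\begin{align}
M>(2^{K+1}+1)|J'|+2K(1+\eta_1).\label{eq:M}
\end{align}
There are finitely many pairs $(J,J')$.
It is therefore sufficient to bound the prior probability for each fixed pair, where we keep Eqs.~(\ref{eq:box}) and (\ref{eq:slab}) as the only conditions on the columns outside $J'$.

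\emph{Step 3: the structure of $w^0$.}
We refer to the states in the subcube $A=\{y:\pi_y(a^0)>0\}$ as active.
Define
\begin{align*}
R=\sum_s\dim\mathrm{span}\{P_{b_y^0}:y\in A,\ y_S=s\}.
\end{align*}
Apply Lemma \ref{lem:power} at $w^0$ to $\prod_\kappa(t-\beta_\kappa)^2$ and to $(t-t')^2$.
It shows that each $y\in A$ has a class $\psi(y)$ such that $b^0_{ym}=\beta_{\psi(y)}$ for all bulk columns $m\notin J(w^0)$.
There are at least $2r$ such columns.
By Lemma \ref{lem:bulk}, the equation $p_S=q_S$ splits according to the classes.
For the cell $\mathcal C$ with class $\kappa$ and value $s$,
\begin{align}
\sum_{y\in A:\ y_S=s,\ \psi(y)=\kappa}\pi_y(a^0)P_{b_y^0}=2^{-K^*}G_{\mathcal C}\otimes P^\kappa.\label{eq:split}
\end{align}
Every active state occurs in one of these sums, and $R$ is the sum of the dimensions of the corresponding spans.
Lemma \ref{lem:cell}(a) gives $R\ge R_0$.
Since $|A|\ge R_0>2^{K^*-1}$ and $|A|$ is a power of two, we also have $|A|\ge2^{K^*}$.
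We say that $w^0$ is \emph{minimal} if $R=R_0$ and $|A|=2^{K^*}$.

\emph{Step 4: points that are not minimal.}
Let $\Lambda_J(w)$ be the matrix with entries $1[y_S=s]\pi_y(a)P_{b_y}(x_J)$, whose rows are indexed by $(s,x_J)$ and whose columns are indexed by $y\in A$.
It depends only on $a$ and on the table entries in $J$.
Let $\mathcal M_J$ be its row space at $w^0$.
For $m\notin J$, we have $\mathcal M_{J\cup\{m\}}=\mathcal M_J+b^0_{\cdot m}\mathcal M_J$, with entrywise multiplication.
Thus, if no single $m$ enlarges $\mathcal M_J$, then $\mathcal M_J=\mathcal M_{[M]}$, which has dimension $R$.
Starting from the core and $2r$ bulk columns, and adding at most $2^K$ columns, we obtain a set $J_0$ such that $\Lambda_J(w^0)$ has rank $R$ for all $J\supseteq J_0$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Lambda_J(w)$, extended by zeros.
On a small $\mathcal N$, $\sigma_R$ and the active weights are bounded below.
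Fix $a$, the columns in $J'$, and the inactive entries of a column $m\notin J'$.
By Eq.~(\ref{eq:box}), the vector $(b_{ym})_{y\in A}$ lies in one of finitely many balls of radius $C\sqrt\epsilon$, on which the prior density is bounded.
By Eq.~(\ref{eq:slab}), its image under $\Lambda_J(w)$ lies in a ball of radius $C\epsilon$.
In the basis of the singular vectors, we see that its conditional prior probability is at most
\begin{align}
C\prod_{i=1}^{|A|}\min\{\sqrt\epsilon,\epsilon/\sigma_i\}\le C\epsilon^{(|A|+R)/2}\min\{1,\sqrt\epsilon/\sigma_{R+1}\}.\label{eq:col}
\end{align}
The columns are independent under the prior.
If $w^0$ is not minimal, we take $J=J_0$ and obtain the exponent
\begin{align*}
(M-|J'|)\frac{|A|+R}2\ge(M-|J'|)\frac{2^{K^*}+R_0+1}2\ge d_S,
\end{align*}
where the last inequality follows from Eq.~(\ref{eq:M}).

\emph{Step 5: the geometry at a minimal point.}
Each cell uses at least $\rho(\mathcal C)$ active states, and $|A|-R_0=\ell$.
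Thus, at most $\ell$ single cells use more than one state.
By Eq.~(\ref{eq:half}), more than half of the active states have weight $2^{-K^*}$.
A nonconstant affine function on a cube takes each value on at most half of the vertices.
Applying this to $\ln\pi_y(a^0)$, we find that all active weights are $2^{-K^*}$.
Hence, $K^*$ coordinates of $a^0$ equal $1/2$.
The others are $0$ or $1$, and we refer to those nodes as frozen.

In Eq.~(\ref{eq:split}), the span has dimension $\rho(\mathcal C)$.
By Lemma \ref{lem:cell}(a), so does its marginal on the core.
Therefore, rows with the same core part are equal.
By Lemma \ref{lem:cell}(b), the core parts form a standard representation.
They are linearly independent, so Eq.~(\ref{eq:split}) forces all bulk entries to be $\beta_\kappa$.
In summary, each cell uses $|\mathcal C|$ active states, and their rows are distinct, except for one pair in each mixed cell.

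For each of the $\ell$ pairs $(y,y')$, we use $b_y$ and $\delta_y=b_{y'}-b_y$ as coordinates.
We refer to the $R_0$ active states other than the $y'$ as representatives.
Let the vector $\omega$ consist of the $a_k$ of the unfrozen nodes and the entries of the representatives in $J'\supseteq J_0$, with one plane entry omitted in each bare cell.
If an entry is on the boundary at $w^0$, we omit that one.
Then,
\begin{align*}
\dim\omega=K^*+R_0|J'|-f(S),
\end{align*}
and the prior density of $\omega$ and the $\delta_{ym}$ with $m\in J'$ is bounded on $\mathcal N$.
We need two facts.

First, the derivative in $\omega$ of the distribution of $(x_{J'},y_S)$ is injective at $w^0$.
Indeed, by Lemma \ref{lem:bulk}, a null variation satisfies, in each cell,
\begin{align*}
\sum_jt_j\dot b_{jm}P_{v_j}=0\quad(m\in J'\text{ in the bulk}),\qquad
\sum_j\big(\dot t_jP_{v_j}+t_j\dot P_{v_j}\big)=0.
\end{align*}
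The first equation removes the bulk variations.
The second, summed over $x$ in a single cell, gives $\dot\pi_y=0$.
The affine function $\dot\pi_y/\pi_y$ thus vanishes on more than half of $A$, and so $\dot a=0$.
All $\dot t_j$ are then zero, and Lemma \ref{lem:cell}(d) removes the core variations.
Consequently, for small $\mathcal N$ and fixed values of the other coordinates, the condition that this marginal is within $\epsilon$ of the true one confines $\omega$ to a set of diameter $C\epsilon$.

Second, let $\varrho=\max_{y,m}|\delta_{ym}|$, and let $J$ consist of $J_0$ and a column that attains the maximum.
If $\ell=0$, let $\varrho=0$ and $J=J_0$.
Then,
\begin{align}
\sigma_{R_0+1}\ge\varrho/C.\label{eq:sigma}
\end{align}
To see this, let $(y,y')$ attain the maximum $\varrho>0$.
On $J$, the vector $(P_{b_{y'}}-P_{b_y})/\varrho$ differs by $O(\mathrm{diam}\,\mathcal N)$ from a combination of the $\partial_mP_{b_y^0}$ whose largest coefficient has absolute value one.
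By Lemmas \ref{lem:cell}(c) and \ref{lem:bulk}, these derivatives and the distributions of the representatives, each placed at its own value of $y_S$, are linearly independent at $w^0$.
Hence, the matrix formed by the representatives and this difference quotient has its least singular value bounded below.
This proves Eq.~(\ref{eq:sigma}).

\emph{Step 6: the volume near a minimal point.}
Let $\alpha$ be the maximum of $|a_k-a_k^0|$ over the frozen nodes, with $\alpha=0$ if there are none.
Divide $\mathcal N\cap\{\Delta_S\le\epsilon\}$ according to $(J,J')$ and to the smallest integers $i,j\ge0$ such that
\begin{align*}
\varrho\le2^i\sqrt\epsilon,\qquad\alpha\le2^j\epsilon.
\end{align*}
Fix $a$ and the columns in $J'$, and consider a column $m\notin J'$.
By Eqs.~(\ref{eq:col}) and (\ref{eq:sigma}), its active entries have conditional probability at most $C2^{-i}\epsilon^{(2^{K^*}+R_0)/2}$.
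If $j>0$, some inactive state has weight at least $2^j\epsilon/C$.
By Eq.~(\ref{eq:box}), its entry is within $C2^{-j/2}$ of some $\beta_\kappa$, which has probability at most $C2^{-j/2}$.

We next integrate over $a$ and the columns in $J'$.
The vector $\omega$ contributes $C\epsilon^{\dim\omega}$, the differences $\delta_{ym}$ contribute $C(2^i\sqrt\epsilon)^{\ell|J'|}$, and the frozen nodes contribute $C(2^j\epsilon)^{(K-K^*)\eta_1}$.
The inactive entries and the omitted plane entries contribute at most one.
Since $R_0+\ell/2=(2^{K^*}+R_0)/2$, the product of all these bounds is
\begin{align*}
C\,\epsilon^{d_S}\;2^{\,i\{(\ell+1)|J'|-M\}}\;2^{\,j\{(K-K^*)\eta_1-(M-|J'|)/2\}}.
\end{align*}
The constant does not depend on $i$ or $j$, and both expressions in braces are negative by Eq.~(\ref{eq:M}).
The sum over $i$ and $j$ is therefore $O(\epsilon^{d_S})$.
{\bf (End of Proof)}

{\bf (Proof of Theorem \ref{th:sing}):}
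There are finitely many targets and cells, so one value of $\tau$ serves for all of them.
Since $R_0=2^{K^*}-\bar f+f(S)$, we have $d_S-d_\emptyset=(M/2-1)f(S)$.
Lemmas \ref{lem:vol} and \ref{lem:main} and Eq.~(\ref{eq:DF}) give the asymptotic form.
{\bf (End of Proof)}

\section{Discussion}
\label{sec:dis}
We first compare the results with the statements of \cite{Y}, using the numbering of its arXiv version, and then describe their limits.

\subsection{Relation to the Known Results}
Lemmas 1 and 4 and Example 2 of \cite{Y} compare nested targets.
Theorems \ref{th:reg} and \ref{th:sing} show that these comparisons cannot be supplemented without assumptions on the true model.
Every linear inequality that holds for all the coefficients $c$, or for all the coefficients of $\ln n/n$, holds for all monotone profiles.
In particular, the coefficients need not be subadditive, submodular, or supermodular.

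Lemma 10 of \cite{Y} states that the coefficients of $\ln n/n$ are positive in the redundant case.
Corollary \ref{cor:order} gives models with $K>K^*$ in which the coefficient is zero for some targets and positive for others.
The proof in \cite{Y} compares two KL functions, and such a comparison gives only a weak inequality between the learning coefficients.

Theorem 13 of \cite{Y} bounds the coefficient of $D_{r2}$ by $(K-K^*)\eta_1/2$, regardless of $M$.
In our model, Eq.~(\ref{eq:mono}) shows that this coefficient is at least $(M-2)\bar f/4$.
That theorem therefore needs a nondegeneracy assumption.
Its proof uses a lower bound of $(K^*+2^{K^*}M)/2$ for the learning coefficient of $p(x|w)$, whereas here this coefficient is
\begin{align*}
\frac{d_\emptyset}2=\frac{K^*+2^{K^*}M+(K-K^*)\eta_1}{2}-\frac{M\bar f}4.
\end{align*}
It is not sufficient to assume that the true rows are distinct and that $K^*$ is minimal.
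Our rows are distinct, and Step 3 shows that every parameter realizing $q(x)$ has at least $K^*$ nonconstant hidden nodes.

Finally, the second term in Eq.~(\ref{eq:regD}) counts the relabelings that the target distinguishes.
It is absent from Theorem 6 of \cite{Y}, and it disappears if the posterior is restricted to one labeling, as in \cite{Y14}.

\subsection{Limits of the Constructions}
Theorem \ref{th:reg} prescribes the coefficient on all subsets of the hidden nodes.
Theorem \ref{th:sing} prescribes it on the subsets of $[K_t]$ and uses about $\log_2\bar f+3$ nuisance nodes.
It does not determine the errors of targets that contain nuisance nodes.
It also requires $M$ to be exponential in $K$, and we have not tried to optimize this bound.
Its true models are special, so the theorem describes the possible errors and not those of a typical network.

\section{Conclusions}
\label{sec:conc}
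The present paper studied the error of the Bayesian estimation as a function of the set of target nodes.
In two-layered binary networks, every strictly monotone profile is a log-determinant coefficient of a regular model.
Every integer-valued monotone profile is, up to the factor $(M-2)/4$, a coefficient of $\ln n/n$ of a singular model.
For regular models with label probabilities bounded below, a reverse inequality holds, and its optimal factor is exponential in the number of hidden nodes.
It remains open which singular profiles occur when there are no nuisance nodes.

\end{document}
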